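\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\ud}{\mathrm d}
\newcommand{\tf}{t_{\rm cycle}}
\newcommand{\Pc}{P_{\max}^{\rm cold}}
\newcommand{\Pb}{P_{\max}^{\rm both}}
\begin{document}

\title{Power bounds for an overdamped heat engine:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overdamped Brownian engine that alternates between heat baths at temperatures $T_h>T_c$ can deliver unlimited power unless its control is restricted. Fu, Taghvaei, Chen and Georgiou bounded the mean squared control force by $\gamma M$, where $\gamma$ is the damping coefficient. For hot and cold phases of equal duration, they stated that the maximal power lies between $\frac M8\frac{(r-1)^2}{r+1}$ and $\frac M8(r-1)$, where $r=T_h/T_c$. Their statement imposes the force bound in both phases, while their proof uses it in the cold phase alone. Under the same regularity assumptions, and with the force bound in the cold phase, we give a short proof of both inequalities. The upper one follows from the nonnegativity of one square, and improves to $\frac M8\frac{(r-1)^2}{r}$. The lower one follows by substitution in an explicit Gaussian cycle. With the force bound in both phases, the same square shows that the stated upper bound holds and that the stated lower bound is false for every $r>1$. The latter becomes valid when divided by $r$.
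\end{abstract}

\noindent{\bf Keywords:} Stochastic thermodynamics, finite-time heat engines, dissipation inequalities

\section{Introduction}

Carnot's theory \cite{carnot} limits the fraction of heat that an engine can turn into work, but contains no time scale. A limit on power therefore needs a model of the dynamics. Curzon and Ahlborn \cite{ca}, among others, used a law of heat conduction for this purpose. Stochastic thermodynamics \cite{sekimoto,seifert} uses an ensemble of Brownian particles steered by a potential, and in that setting Schmiedl and Seifert \cite{ss} solved a finite-time Carnot-like engine with a harmonic trap. Shiraishi, Saito and Tasaki \cite{sst}, and then Dechant and Sasa \cite{ds}, bounded heat currents by entropy production and deduced trade-offs between power and efficiency.

Fu, Taghvaei, Chen and Georgiou \cite{ftcg} asked for the maximal power of an overdamped engine over all states $\rho$ and all potentials $U$. Since this is infinite, they introduced the constraint
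\begin{equation}\label{eq:M}
\frac1\gamma\int_{\mR^n}\|\nabla U(t,x)\|^2\rho(t,x)\,\ud x\le M,
\end{equation}
where $\gamma$ is the damping coefficient. Their main theorem \cite[Section V-F]{ftcg} concerns cycles that spend equal times at the temperatures $T_h>T_c$. It asserts that\footnote{All statements about \cite{ftcg} refer to the arXiv text of January 2020. ``Maximal power'' always means a supremum.}
\begin{equation}\label{eq:original}
\frac M8\,\frac{(r-1)^2}{r+1}\le P_{\max}\le\frac M8\,(r-1),\qquad r:=\frac{T_h}{T_c}.
\end{equation}
The shortest earlier proof of the upper bound that we know is in the sequel \cite[Proposition 4]{fmtcg}, which also allows general temperature profiles. Like \cite{ftcg}, it splits the work into a reversible and a dissipated part and discards the second. It then estimates the entropy rate by the Cauchy--Schwarz inequality and optimizes over the Fisher information. The only earlier argument for the lower bound that we know is that of \cite{ftcg}. It passes to the limit of short periods and solves a constrained problem in two variables, by cases.

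This note shortens both arguments. For the upper bound, the steps just listed are replaced by one use of $-4\langle a,b\rangle\le\|a-b\|^2$, which also gains a factor $1-T_c/T_h$. For the lower bound, we substitute two parameter values into a cycle whose power is known exactly.

One qualification is necessary. In \cite{ftcg} the constraint \eqref{eq:M} is stated for the whole cycle, but it is used, and checked, only in the cold phase. We treat both readings.
\begin{itemize}
\item With \eqref{eq:M} in the cold phase, we prove all of \eqref{eq:original}, in every dimension (Theorem~\ref{thm:cold}).
\item With \eqref{eq:M} in both phases, we prove the upper bound in \eqref{eq:original} and show that \emph{the lower bound is false for every $r>1$}. We prove a corrected lower bound in its place (Theorem~\ref{thm:both}).
\end{itemize}

Section~\ref{sec:model} recalls the model and its regularity assumptions. Section~\ref{sec:second} proves the inequality behind the upper bounds. Section~\ref{sec:cycle} describes cyclic operation and the Gaussian cycle behind the lower bounds. Section~\ref{sec:power} contains the two theorems.

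\section{The thermodynamic model}\label{sec:model}

\subsection{Overdamped dynamics}

A particle in $\mR^n$, driven by a potential $U(t,x)$ in a bath at temperature $T(t)>0$, obeys
\[
\gamma\,\ud X_t=-\nabla U(t,X_t)\,\ud t+\sqrt{2\gamma k_BT(t)}\,\ud B_t .
\]
Here $B_t$ is a standard Brownian motion, $k_B$ is Boltzmann's constant, and $\nabla$ acts on $x$. The density $\rho(t,x)$ of $X_t$ solves the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v:=-\frac1\gamma\left(\nabla U+k_BT\,\nabla\log\rho\right).
\end{equation}
For vector fields $a,b$ we write $\langle a,b\rangle_\rho=\int\langle a,b\rangle\rho\,\ud x$ and $\|a\|_\rho^2=\langle a,a\rangle_\rho$. With $M>0$ fixed, \eqref{eq:M} reads
\[
\|\nabla U\|_\rho\le F,\qquad F:=\sqrt{\gamma M}.
\]

\subsection{Heat, work, and entropy}

The ensemble has energy $\cE=\int U\rho\,\ud x$ and entropy $\cS=-k_B\int\rho\log\rho\,\ud x$. It receives work at the rate $\dot\cW=\int\rho\,\partial_tU\,\ud x$ and heat at the rate $\dot\cQ=\int U\,\partial_t\rho\,\ud x$, so that $\dot\cE=\dot\cW+\dot\cQ$. Inserting \eqref{eq:FP} and integrating by parts gives
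\begin{equation}\label{eq:rates}
\dot\cQ=\langle\nabla U,v\rangle_\rho,\qquad \dot\cS=-k_B\langle\nabla\log\rho,v\rangle_\rho .
\end{equation}
As in \cite{ftcg,fmtcg}, we assume throughout that $\rho$ is positive, that $\cE$ and $\cS$ are finite, and that there is enough smoothness and decay to differentiate under the integral sign and integrate by parts in each isothermal phase.

\section{The second law at a reference temperature}\label{sec:second}

The second law states that $\dot\cQ-T\dot\cS\le0$. The next lemma bounds the error made when the bath temperature $T$ is replaced by another temperature $\theta$.

\begin{lemma}\label{lem:key}
For every $\theta>0$,
\begin{equation}\label{eq:key}
\dot\cQ-\theta\dot\cS\le\frac{\|(T-\theta)\nabla U\|_\rho^2}{4\gamma T\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\frac1\theta\nabla U+k_B\nabla\log\rho$ and $b=\frac1T\nabla U+k_B\nabla\log\rho$, so that $v=-\frac T\gamma b$. By \eqref{eq:rates} and $\|a+b\|^2\ge0$,
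\[
\dot\cQ-\theta\dot\cS=\theta\langle a,v\rangle_\rho=-\frac{T\theta}{\gamma}\langle a,b\rangle_\rho\le\frac{T\theta}{4\gamma}\|a-b\|_\rho^2 .
\]
Since $a-b=\frac{T-\theta}{T\theta}\nabla U$, this is \eqref{eq:key}.
\end{proof}

\begin{remark}[Origin of the ingredients]
Subtracting a constant multiple of $\dot\cS$ and completing a square is the method of \cite[Proposition 2]{fmtcg}, which treats a constraint on the Fisher information. There $\nabla U$ is eliminated and $\nabla\log\rho$ remains; here we do the reverse. The outcome \eqref{eq:key} is a linearized form of the bound $\dot\cQ^2\le\frac1\gamma\|\nabla U\|_\rho^2\,(T\dot\cS-\dot\cQ)$ of \cite[eqs.\ (17), (29)]{ds}, which goes back to \cite{sst}, and it could also be deduced from that bound. The function $\cE-\theta\cS$ is the classical availability, and it plays the role of a storage function in the sense of Willems \cite{willems}. Our proofs do not invoke any of these results.
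\end{remark}

\section{Carnot-like cycles}\label{sec:cycle}

\subsection{Power delivered over a cycle}

A \emph{cycle} is a periodic pair $(U,\rho)$ that solves \eqref{eq:FP} through a hot phase at temperature $T_h$ followed by a cold phase at temperature $T_c$, where $0<T_c<T_h$. Its period is $\tf$. Between the phases, $U$ and $T$ may jump while $\rho$, and with it $\cS$, stays fixed. These jumps are adiabatic: the change of energy counts as work, and no heat is exchanged.

Energy and entropy return to their initial values after one period. Hence the work output equals the net heat input, and $\dot\cS$ integrates to zero. For any constant $\theta$, the power output is therefore
\begin{equation}\label{eq:P}
P=\frac1{\tf}\int_0^{\tf}\dot\cQ\,\ud t=\frac1{\tf}\int_0^{\tf}\big(\dot\cQ-\theta\dot\cS\big)\,\ud t .
\end{equation}

\subsection{A cycle of Gaussian states}\label{sec:gauss}

We use the harmonic cycle of Schmiedl and Seifert \cite{ss}. Let $\sigma(t)$ rise from $\sigma_a>0$ to $\sigma_b$ at constant speed $u>0$ in the hot phase, and return at the same speed in the cold phase. The phases have equal duration, and $\tf=2(\sigma_b-\sigma_a)/u$. Take the Gaussian state and quadratic potential
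\[
\rho=N\Big(0,\frac{\sigma^2}{n}I\Big),\qquad U=\frac{f}{2\sigma}\|x\|^2,\qquad\text{where}\quad f:=\frac{nk_BT}{\sigma}-\gamma\dot\sigma .
\]
Then $\nabla U=fx/\sigma$ and $\nabla\log\rho=-nx/\sigma^2$, so $v=\dot\sigma x/\sigma$. The flow of $v$ is the dilation by $\sigma(t)/\sigma(0)$, which carries $\rho(0,\cdot)$ to $\rho(t,\cdot)$. Thus \eqref{eq:FP} holds. Since $\|x/\sigma\|_\rho=1$, we have $\|\nabla U\|_\rho=|f|$ and $\dot\cQ=f\dot\sigma$.

Put $p:=nk_BT_c/\sigma_a$. The parameters $p,u>0$ can be chosen freely. Because $\sigma\ge\sigma_a$, for every $\sigma_b$ we have
\begin{equation}\label{eq:force}
0<f\le p+\gamma u\quad\text{(cold phase)},\qquad -\gamma u<f\le rp-\gamma u\quad\text{(hot phase)}.
\end{equation}
Integrating $f\dot\sigma$ over one period gives
\begin{equation}\label{eq:Pgauss}
P=\frac u2\,nk_B(T_h-T_c)\,\frac{\log\sigma_b-\log\sigma_a}{\sigma_b-\sigma_a}-\gamma u^2
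\;\longrightarrow\;\frac{r-1}{2}\,pu-\gamma u^2\qquad\text{as }\sigma_b\downarrow\sigma_a .
\end{equation}

\section{Limits to power}\label{sec:power}

\subsection{Maximal power with the constraint in the cold phase}

\begin{thm}\label{thm:cold}
Let $\Pc$ be the supremum of the power over all cycles in $\mR^n$, with arbitrary states, potential and period, whose two phases have equal duration and which satisfy \eqref{eq:M} in the cold phase. Then
\[
\frac M8\,\frac{(r-1)^2}{r+1}\;\le\;\Pc\;\le\;\frac M8\,\frac{(r-1)^2}{r}\;<\;\frac M8\,(r-1).
\]
\end{thm}

\begin{proof}
Take $\theta=T_h$ in \eqref{eq:P}. By Lemma~\ref{lem:key}, the integrand is at most $0$ in the hot half of the period and at most $\frac M4\frac{(r-1)^2}{r}$ in the cold half. This gives the upper bound.

For the lower bound, take the Gaussian cycle with
\begin{equation}\label{eq:choice}
\gamma u=\frac{r-1}{2(r+1)}\,F,\qquad p=F-\gamma u>0 .
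\end{equation}
By \eqref{eq:force}, it satisfies \eqref{eq:M} in the cold phase for every $\sigma_b$. The limit in \eqref{eq:Pgauss} equals
\begin{equation}\label{eq:parabola}
\frac u2\big[(r-1)F-(r+1)\gamma u\big]=\frac{(r-1)Fu}{4}=\frac M8\,\frac{(r-1)^2}{r+1},
\end{equation}
as required.
\end{proof}

The choice \eqref{eq:choice} is the natural one: $p$ saturates the constraint, and $u$ is the vertex of the parabola on the left of \eqref{eq:parabola}.

\begin{remark}
In \cite{ftcg}, each phase is taken to be a transition of least dissipation, that is, a Wasserstein geodesic of constant speed. Our upper bounds hold for all transitions, and the dilations of Section~\ref{sec:gauss} are such geodesics. Both of our theorems therefore hold in that smaller class as well.
\end{remark}

\subsection{Maximal power with the constraint in both phases}

For $n=1$, the choice \eqref{eq:choice} gives $\sigma_a=\frac{k_BT_c}{F}\frac{2(r+1)}{r+3}$, which is the width at the operating point found in the appendix of \cite{ftcg}. At the start of the hot phase, the force at this point is
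\[
f=rp-\gamma u=\frac{r+1}{2}\,F>F .
\]
So the cycle violates \eqref{eq:M} in the hot phase, where it needs $M$ enlarged by the factor $(r+1)^2/4$. The next theorem shows that no other cycle can take its place.

\begin{thm}\label{thm:both}
Let $\Pb$ be the supremum of the power over all cycles in $\mR^n$ whose two phases have equal duration and which satisfy \eqref{eq:M} in both phases. Then
\begin{equation}\label{eq:both}
\frac M8\,\frac{(r-1)^2}{r(r+1)}\;\le\;\Pb\;\le\;\frac M4\,\frac{(\sqrt r-1)^2}{\sqrt r}\;<\;\frac M8\,\frac{(r-1)^2}{r+1}.
\end{equation}
In particular, $\Pb$ satisfies the upper bound in \eqref{eq:original} and violates the lower bound. The same conclusions hold if unequal durations are allowed.
\end{thm}

\begin{proof}
Take $\theta=\sqrt{T_hT_c}$ in \eqref{eq:P}. In both phases $\frac{(T-\theta)^2}{T\theta}=\frac{(\sqrt r-1)^2}{\sqrt r}$, so Lemma~\ref{lem:key} gives the upper bound, whatever the durations. After division by $(\sqrt r-1)^2$, the strict inequality in \eqref{eq:both} becomes $2(r+1)<\sqrt r\,(\sqrt r+1)^2$. This is $2<r^{3/2}+r^{1/2}$, which holds since $r>1$.

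For the lower bound, keep $u$ as in \eqref{eq:choice} and take $p=(F+\gamma u)/r$. Then
\[
\gamma u<F,\qquad rp-\gamma u=F,\qquad p+\gamma u=\frac{r+1}{2r}\,F<F,
\]
so \eqref{eq:force} gives $|f|\le F$ in both phases. The limit in \eqref{eq:Pgauss} is now $\frac{u}{2r}\big[(r-1)F-(r+1)\gamma u\big]$, which is \eqref{eq:parabola} divided by $r$.
\end{proof}

For example, when $T_h=4T_c$, no cycle that obeys \eqref{eq:M} throughout delivers more than $M/8$, whereas the lower bound in \eqref{eq:original} is $9M/40$.

\begin{remark}[General temperature profiles]
Neither Lemma~\ref{lem:key} nor \eqref{eq:P} requires $T$ to be piecewise constant. Let $T(t)\in[T_c,T_h]$ be periodic, with the same regularity assumptions on $(U,\rho)$, and let \eqref{eq:M} hold at all times. Then $\theta=T_h$ gives
\[
P\le\frac{M}{4\tf}\int_0^{\tf}\frac{(T_h-T)^2}{T_hT}\,\ud t
\le\Big(1-\frac{T_c}{T_h}\Big)\,\frac{M}{4\tf}\int_0^{\tf}\frac{T_h-T}{T}\,\ud t .
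\]
Without the factor $1-T_c/T_h$, the right side is the bound of \cite[Proposition 4]{fmtcg}, whose tightness is left open in \cite[Remark 4]{fmtcg}. For $T_c>0$, that bound is thus not tight unless it is zero.
\end{remark}

\section{Concluding remarks}

All the bounds above come from one square and one family of Gaussian cycles. For phases of equal duration and the constraint in the cold phase, they determine the maximal power to within a factor $1+T_c/T_h<2$. With the constraint in both phases, the two bounds on $\Pb$ agree to leading order as $r\to1$, where both behave like $M(r-1)^2/16$. For large $r$ they separate: the lower bound tends to $M/8$, while the upper bound grows like $M\sqrt r/4$. We have not determined the exact value of either supremum.

\begin{thebibliography}{10}

\bibitem{carnot}
S.~Carnot, \emph{R\'eflexions sur la puissance motrice du feu}. Bachelier, Paris, 1824.

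\bibitem{ca}
F.~L. Curzon and B.~Ahlborn, ``Efficiency of a Carnot engine at maximum power output,'' \emph{Amer. J. Phys.}, vol.~43, pp.~22--24, 1975.

\bibitem{ds}
A.~Dechant and S.-i. Sasa, ``Entropic bounds on currents in Langevin systems,'' \emph{Phys. Rev. E}, vol.~97, 062101, 2018. Equation numbers refer to arXiv:1803.09447.

\bibitem{fmtcg}
R.~Fu, O.~Movilla Miangolarra, A.~Taghvaei, Y.~Chen, and T.~T. Georgiou, ``Stochastic thermodynamic engines under time-varying temperature profile,'' arXiv:2207.05069, 2022.

\bibitem{ftcg}
R.~Fu, A.~Taghvaei, Y.~Chen, and T.~T. Georgiou, ``Maximal power output of a stochastic thermodynamic engine,'' arXiv:2001.00979, January 2020.

\bibitem{ss}
T.~Schmiedl and U.~Seifert, ``Efficiency at maximum power: An analytically solvable model for stochastic heat engines,'' \emph{EPL}, vol.~81, 20003, 2008.

\bibitem{seifert}
U.~Seifert, ``Stochastic thermodynamics, fluctuation theorems and molecular machines,'' \emph{Rep. Prog. Phys.}, vol.~75, 126001, 2012.

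\bibitem{sekimoto}
K.~Sekimoto, \emph{Stochastic Energetics}. Springer, 2010.

\bibitem{sst}
N.~Shiraishi, K.~Saito, and H.~Tasaki, ``Universal trade-off relation between power and efficiency for heat engines,'' \emph{Phys. Rev. Lett.}, vol.~117, 190601, 2016.

\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\end{thebibliography}

\end{document}
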